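\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\HH}{\mathcal{H}}

\title{Jumps before the final time in the BSDE formulation\\ of singular stochastic control problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how irregular in time the constrained BSDE of a singular control problem can be if the direction of control depends on the state. We assume smooth, periodic, time-homogeneous Markovian data, nondegenerate noise and nonnegative costs of singular control. In dimension three and higher, we characterize the possible values as functions of the horizon: on a bounded interval, they are exactly the bounded left-continuous functions that are nondecreasing up to a linear term. Each of them is realized by a Brownian motion that can be pushed at no cost along a single vector field. In particular, the minimal supersolution can jump at a dense set of times. In dimensions one and two, it is continuous before the final time, and the value function has a logarithmic modulus of continuity in time that does not depend on the singular coefficients.
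\end{abstract}

\section{Introduction}

We are interested in control problems in which a diffusion is steered by a regular control and by a singular control whose direction may vary with the state. An account of singular control can be found in \cite{FS}. BSDEs with a constraint on $Z$ originate in \cite{CKS,Peng}, and they are used to represent singular control problems by Bouchard, Cheridito and Hu \cite{BCH} and by Elie, Moreau and Possama\"i \cite{EMP}.

The minimal supersolution $Y$ of such a BSDE may jump at the final time $T$. In \cite[Proposition 2.5]{BCH}, this jump is dealt with by a face-lift of the terminal condition that leaves $Y$ unchanged on $[0,T)$. The behavior on $[0,T)$ is well understood if the gradient constraint does not depend on the state. For a nonincreasing family of bounded convex constraint sets, it is shown in \cite{BEM} that $Y$ is continuous there and that the value function is $1/2$-H\"older in time. An estimate of this kind for control problems with state-independent directions is given in \cite{EMP}, and the numerical scheme of \cite{KLW} rests on the results of \cite{BEM}.

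The model of \cite{BCH} allows state-dependent directions, and we ask how much of this regularity survives. Jumps before $T$ are easy to produce with time-dependent coefficients, or with a noise-free coordinate that keeps track of time: one switches the control off at a fixed date. Degenerate noise together with a boundary also leads to discontinuous values; see e.g.\ \cite{BSY,Kh}. To rule out these mechanisms, as well as effects at infinity, we take smooth, periodic and time-homogeneous data and nondegenerate noise, and we do not let the controller be paid for using the singular control. The simplest problems of this type are
\begin{equation}\label{simple}
\sup_\beta \E\big[fT+h(X^\beta_T)\big],\qquad dX^\beta_t=\nu(X^\beta_t)\,d\beta_t+dW_t,\quad X^\beta_0=x\in\R^d,
\end{equation}
where $f$ is a constant and $\beta$ is a scalar nondecreasing process. The corresponding constraint is $Z_t\,\nu(x+W_t)\le0$.

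Our main result says that for $d\ge3$, the value of \eqref{simple} can be any bounded left-continuous function of the horizon that is nondecreasing up to a linear term. These conditions are also necessary. So $Y$ can have a dense set of jumps in $(0,T)$, which the face-lift does not affect. For $d\ge4$, an arbitrarily small smooth perturbation of a constant direction suffices. Hence the regularity results of \cite{BEM,EMP} have no analogue in the generality of \cite{BCH}, even with H\"older continuity weakened to continuity. We also prove that three is the critical dimension: for $d\le2$, every problem in our class has a minimal supersolution that is continuous on $[0,T)$.

The examples contain infinitely many microscopic clocks. Each clock approximates a deterministic delay by a sum of many short random ones. This is Erlang's method of stages, which is used for maturities in \cite{Carr}. The clocks are connected to the reward by tubes that are too thin to be found by chance, much like Lebesgue's spine in potential theory, and a theorem of Anosov \cite{An} lets us do with a single vector field. The planar result is a parabolic variant of Lebesgue's observation that in two dimensions, finite energy and a maximum principle force continuity. Bounding the set of bad times by the energy is an idea from partial regularity theory \cite{CKN}.

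Section \ref{sec:results} describes the setting and states the results, and Section \ref{sec:proofs} contains the proofs.

\section{Results}\label{sec:results}

Let $W$ be a $d$-dimensional Brownian motion with its augmented filtration. As in \cite{BCH}, a control consists of a predictable process $\alpha$ with values in a compact set $A\subseteq\R^k$ and a continuous, adapted, square-integrable $l$-dimensional process $\beta$ with $\beta_0=0$ and nondecreasing components. The value for the horizon $t$ is
\[
I(t,x):=\sup_{\alpha,\beta}\E\Big[\int_0^t f(X^{\alpha,\beta}_s,\alpha_s)\,ds+\int_0^t g(X^{\alpha,\beta}_s,\alpha_s)\,d\beta_s+h(X^{\alpha,\beta}_t)\Big],
\]
where
\[
dX^{\alpha,\beta}_s=\mu(X^{\alpha,\beta}_s,\alpha_s)\,ds+\nu(X^{\alpha,\beta}_s,\alpha_s)\,d\beta_s+\sigma(X^{\alpha,\beta}_s)\,dW_s,\quad X^{\alpha,\beta}_0=x\in\R^d.
\]
The following is in force throughout.

\begin{assumption}\label{ass}\mbox{}
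\begin{enumerate}
\item[(i)] $\mu,\nu,\sigma,f,g,h$ are $C^\infty$ and, for some $L>0$, $L\mathbb{Z}^d$-periodic in $x$.
\item[(ii)] $\sigma(x)\in\R^{d\times d}$ is invertible for all $x$.
\item[(iii)] All components of $g$ are nonpositive.
\end{enumerate}
\end{assumption}

Let $X$ solve $dX_t=\sigma(X_t)\,dW_t$, $X_0=x$. With $\nu_i$ the $i$-th column of $\nu$, put
\[
p(x,z):=\sup_{a\in A}\{f(x,a)+z\sigma(x)^{-1}\mu(x,a)\},\quad
q_i(x,z):=\sup_{a\in A}\{g_i(x,a)+z\sigma(x)^{-1}\nu_i(x,a)\}.
\]
The constrained BSDE of \cite{BCH} is
\begin{equation}\label{cBSDE}
Y_t=h(X_T)+\int_t^Tp(X_s,Z_s)\,ds+K_T-K_t-\int_t^TZ_s\,dW_s,\qquad q(X_t,Z_t)\in\R^l_-.
\end{equation}
A supersolution is a triple $(Y,Z,K)$ in the usual $L^2$-spaces, with $Y$ RCLL and $K$ nondecreasing, that satisfies the equation and, $dt\times d\p$-a.e., the constraint. It is minimal if its first component lies below that of every other supersolution.

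We use two standard facts. First, for every $j\ge0$, the penalized equation
\begin{equation}\label{PDE}
\partial_tv^j=\tfrac12\operatorname{tr}(\sigma\sigma^\top D^2v^j)+\Big(p+j\sum_{i=1}^lq_i^+\Big)(x,Dv^j\sigma),\qquad v^j(0,\cdot)=h,
\end{equation}
has a unique periodic solution in $C^{1,2}([0,\infty)\times\R^d)$ and obeys the comparison principle; see \cite{LSU}. So $v^j$ increases to a lower semicontinuous function $v$ as $j\to\infty$. Second, by \cite[Theorem 4.2]{Peng}, the solutions $Y^j_t=v^j(T-t,X_t)$ of the penalized BSDEs increase to the minimal supersolution of \eqref{cBSDE}, provided that some supersolution exists. By (iii), one is given by $Z=0$ and $Y_t=\|h\|_\infty+(T-t)\|f\|_\infty$ for $t<T$. The minimal supersolution is therefore
\[
Y_t=v(T-t,X_t).
\]
According to \cite[Theorem 2.2]{BCH}, $I=v$. Our proofs do not rely on this identity, and in the examples we compute both sides.

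Denote by $\mathcal M_T$ the set of bounded left-continuous functions $\varphi\colon(0,T]\to\R$ such that $\varphi(t)+Ct$ is nondecreasing for some constant $C$. Here is the main theorem.

\begin{theorem}\label{thm:main}
Let $d\ge3$, $T,R>0$ and $\varphi\in\mathcal M_T$. There exist a constant $f$ and smooth periodic functions $\nu\colon\R^d\to\R^d$ and $h\colon\R^d\to\R$ such that for $\sigma=\mathrm{Id}$, $l=1$, $\mu=0$ and $g=0$,
\[
I(t,x)=v(t,x)=\varphi(t)\quad\text{for all }0<t\le T\text{ and }|x|\le R.
\]
If $d\ge4$, then $\nu$ can be taken arbitrarily close to the constant field $e_d$ in any given $C^m$-norm.
\end{theorem}

Take $x=0$. On the event $\{\max_{t\le T}|W_t|\le R\}$, whose probability is close to one for large $R$, we get $Y_t=\varphi(T-t)$ for all $t<T$. So $Y$ can jump at every point of a prescribed countable subset of $(0,T)$, or it can follow a Cantor function. If $\varphi$ jumps at some $t<T$, the continuous processes $Y^j$, which here are the approximations of \cite[Theorem 2.4]{BCH}, do not converge locally uniformly on $[0,T)$. By Brownian scaling, the value for the horizon $t$ and the volatility $\lambda\,\mathrm{Id}$ is then also discontinuous at $\lambda=1$.

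The class $\mathcal M_T$ cannot be enlarged:

\begin{proposition}\label{prop:nec}
In every dimension, $v(\cdot,x)\in\mathcal M_T$ for all $x$ and $T$. If $q(x,Dh(x)\sigma(x))\in\R^l_-$ for all $x$, then $v$ is Lipschitz in $t$.
\end{proposition}

In particular, an example with jumps needs a terminal condition that violates the constraint somewhere. It also needs three dimensions:

\begin{theorem}\label{thm:plane}
Let $d\le2$. There exist $C,\varepsilon_0>0$, which do not depend on $\nu$, $g$ or $j$, such that
\begin{equation}\label{modulus}
\sup_x|v^j(t+\varepsilon,x)-v^j(t,x)|\le C|\log\varepsilon|^{-1/4}\quad\text{for }0<\varepsilon<\varepsilon_0\text{ and }t\ge|\log\varepsilon|^{-1/4}.
\end{equation}
The same bound holds for $v$. Moreover, almost surely, $Y$ is continuous on $[0,T)$ and $Y^j\to Y$ locally uniformly on $[0,T)$.
\end{theorem}

We do not know whether the logarithmic modulus in \eqref{modulus} can be replaced by a power of $\varepsilon$.

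\section{Proofs}\label{sec:proofs}

We first treat the necessary conditions.

\medskip\noindent
{\bf Proof of Proposition \ref{prop:nec}.}
Since $g\le0$, the nonlinearity in \eqref{PDE} is bounded by $\|f\|_\infty$ at $z=0$. So $|v^j|\le\|h\|_\infty+t\|f\|_\infty$. The equation is invariant under time shifts and the addition of constants. By comparison,
\begin{equation}\label{contr}
t\mapsto\sup_x\,\pm\big(v^j(t+\varepsilon,x)-v^j(t,x)\big)\quad\text{is nonincreasing}
\end{equation}
for either sign. Set $C_0:=\|\frac12\operatorname{tr}(\sigma\sigma^\top D^2h)+p(\cdot,Dh\,\sigma)\|_\infty$. Then $h-C_0t$ is a subsolution of \eqref{PDE}, and \eqref{contr} gives
\begin{equation}\label{mono}
\partial_tv^j\ge-C_0.
\end{equation}
Hence $v(t,x)+C_0t$ is nondecreasing in $t$. Being lower semicontinuous, it is left-continuous. If $h$ satisfies the constraint, then $h+C_0t$ is a supersolution, and so $\partial_tv^j\le C_0$.\qed

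\medskip
The planar theorem is based on the next lemma. Functions on a flat torus are identified with periodic functions on $\R^2$.

\begin{lemma}\label{lem:plane}
Let $\mathbb M$ be a flat two-dimensional torus and $M\ge1$. Suppose that $u\in C^{1,2}([0,1]\times\mathbb M)$ satisfies
\begin{enumerate}
\item[\rm(a)] $0\le u\le M$, $\partial_tu\ge0$ and $\partial_tu\ge\frac12\Delta u$;
\item[\rm(b)] $u(t,x)\le\max\big\{\max_{|y-x|=r}u(t,y),\ u(0,x)+Mr\big\}+Mt$ for all $t$, $x$ and $r>0$.
\end{enumerate}
Let $0<\varepsilon<\varepsilon_0(\mathbb M,M)$ and $J:=|\log\varepsilon|^{-1/4}$. Then $\|u(t+\varepsilon)-u(t)\|_\infty\le(3M+2)J$ for some $t\le J$.
\end{lemma}

\begin{proof}
Assume the contrary. Below, $C$ depends only on $\mathbb M$ and $M$, and $J$ is small in terms of these. The heat semigroup $P_\rho=e^{\rho\Delta/2}$ on $\mathbb M$ satisfies
\begin{equation}\label{heat}
\|P_\rho w\|_\infty\le C\rho^{-1}\|w\|_1\quad\text{and}\quad\|P_\rho w\|_\infty\le C\rho^{-1/2}\|w\|_2\qquad\text{for }0<\rho\le1.
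\end{equation}

\emph{Step 1: the increment is visible at every scale.}
Let $t\in[J/2,J]$ and $s\in[\varepsilon,J^3]$. Pick $x$ with $u(t+\varepsilon,x)\ge m+(3M+2)J$, where $m:=u(t,x)\ge u(0,x)$. By (b) at time $t+\varepsilon\le2J$, the closed set
\[
\Gamma:=\{y:u(t+\varepsilon,y)\ge m+(M+2)J\}
\]
meets every circle around $x$ of radius at most $J$. Put $r:=\sqrt{Js}\le J$. By Beurling's projection theorem \cite[Section III.9]{GM}, a planar Brownian motion started at $y$ leaves the disc $B(x,r)$ before it hits such a set with probability at most $C(|y-x|/r)^{1/2}$. It stays in the disc until time $s$ with probability at most $r^2/(2s)=J/2$. Stop it when it hits $\Gamma$, or at time $s$ at the latest. Since $s\ge\varepsilon$, It\^o's formula and (a) yield
\[
u(t+2s,y)\ge m+(M+2)J-M\big(J/2+C(|y-x|/r)^{1/2}\big).
\]
The Gaussian average of $(|y-x|/r)^{1/2}$ with variance $J^6s$ is at most $CJ^{5/4}$. Therefore $P_{J^6s}u(t+2s)(x)\ge m+2J$. On the other hand, (a) gives
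\[
P_{J^6s}u(t-s)(x)\le P_{J^6s}u(t-J^6s)(x)\le m.
\]
So $\delta_t:=u(t+2s)-u(t-s)\ge0$ satisfies $\|P_{J^6s}\delta_t\|_\infty\ge2J$.

\emph{Step 2: it disappears under further smoothing.}
We have $\int_{J/2}^J\delta_t\,dt\le3sM$ pointwise. Hence $\int_{J/2}^J\|P_{J^{-3}s}\delta_t\|_\infty\,dt\le CJ^3$ by \eqref{heat}. For $\Theta_s:=P_{J^6s}-P_{J^{-3}s}$, it follows that
\[
J^2/2\le J^2-CJ^3\le\int_{J/2}^J\|\Theta_s\delta_t\|_\infty\,dt\le2\int_0^{2J}\|\Theta_su(t)\|_\infty\,dt.
\]
By the Cauchy--Schwarz inequality,
\begin{equation}\label{band}
\int_0^1\|\Theta_su(t)\|_\infty^2\,dt\ge J^3/32\quad\text{for all }s\in[\varepsilon,J^3].
\end{equation}

\emph{Step 3: summation over scales.}
From $\partial_\rho P_\rho=\frac12P_{\rho/2}\Delta P_{\rho/2}$ and \eqref{heat} we get
\[
\|\Theta_sw\|_\infty^2\le C\Big(\int_{J^6s}^{J^{-3}s}\rho^{-1/2}\|\Delta P_{\rho/2}w\|_2\,d\rho\Big)^2\le C|\log J|\int_{J^6s}^{J^{-3}s}\|\Delta P_{\rho/2}w\|_2^2\,d\rho.
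\]
Parseval's identity gives $\int_0^\infty\|\Delta P_{\rho/2}w\|_2^2\,d\rho=2\|Dw\|_2^2$. Integrating $(M-u)(\partial_tu-\frac12\Delta u)\ge0$ gives $\int_0^1\|Du(t)\|_2^2\,dt\le M^2|\mathbb M|$. Now take $s=J^{9i}$ for $1\le i\le n:=\lfloor J^{-4}/(9|\log J|)\rfloor$. These scales lie in $[\varepsilon,J^3]$, and the intervals $(J^6s,J^{-3}s)$ are disjoint. Summing \eqref{band} over them, we obtain $nJ^3\le C|\log J|$. This is false for small $J$.
\end{proof}

\noindent
{\bf Proof of Theorem \ref{thm:plane}.}
If $d=1$, append an independent Brownian coordinate. So let $d=2$. By the uniformization theorem, there is a smooth conformal diffeomorphism from $\R^2/L\mathbb Z^2$ with the metric $(\sigma\sigma^\top)^{-1}$ onto a flat torus $\mathbb M$. In the new coordinates, the generator of $X$ is $\frac12\lambda(x)\Delta+b(x)\cdot D$ with smooth $\lambda>0$ and $b$. After a dilation, $\lambda\ge1$. By \eqref{PDE},
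\[
\partial_tv^j\ge\tfrac12\lambda\Delta v^j-C(1+|Dv^j|).
\]
Here and below, constants do not depend on $\nu$, $g$ or $j$. On a bounded time interval, set $u^j:=C_1(1+t)-e^{-v^j}$. Then
\[
\partial_tu^j-\tfrac12\lambda\Delta u^j\ge C_1+e^{-v^j}\big(\tfrac12|Dv^j|^2-C(1+|Dv^j|)\big).
\]
The functions $v^j$ are uniformly bounded and satisfy \eqref{mono}. So for large $C_1$ we have $u^j\ge0$, $\partial_tu^j\ge0$ and $\frac12\Delta u^j\le\partial_tu^j/\lambda\le\partial_tu^j$. This is condition (a) of Lemma \ref{lem:plane}.

The nonlinearity in \eqref{PDE} is at most $\|f\|_\infty$ at $z=0$. By the maximum principle, $v^j(t,x)\le v^j(t^*,x^*)+t\|f\|_\infty$ for a point $(t^*,x^*)$ on the parabolic boundary of $[0,t]\times B(x,r)$. Hence $u^j(t,x)\le u^j(t^*,x^*)+Ct$. If $t^*=0$, then $u^j(t^*,x^*)\le u^j(0,x)+Cr$. Otherwise $|x^*-x|=r$ and $u^j(t^*,x^*)\le u^j(t,x^*)$. This is condition (b).

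The lemma provides a time $t\le J$ with $\sup_x(v^j(t+\varepsilon,x)-v^j(t,x))\le CJ$. By \eqref{contr}, this persists at all later times. Together with \eqref{mono}, it proves \eqref{modulus}, and the bound passes to the limit $v$.

To prove the continuity of $Y$, define $u^j$ on $[0,T+1]$ and set
\[
u:=\lim_ju^j,\qquad u_\varepsilon(t,x):=\frac1\varepsilon\int_t^{t+\varepsilon}u(s,x)\,ds.
\]
By (a), the same average of $u^j$ has a Laplacian of at most $2M/\varepsilon$. So $u_\varepsilon(t,x)-M|x|^2/(2\varepsilon)$ is a finite increasing limit of superharmonic functions of $x$, and hence superharmonic. By a theorem of Doob \cite{Doob}, a finite superharmonic function is continuous along almost every Brownian path. In the new coordinates and under an equivalent measure, $X$ is a time-changed planar Brownian motion. Thus, almost surely, $s\mapsto u_\varepsilon(t,X_s)$ is continuous for all rational $t$ and $\varepsilon$. Since $u_\varepsilon$ is Lipschitz in $t$, uniformly in $x$, the process $u_\varepsilon(T-s,X_s)$ is continuous too. By \eqref{modulus}, $u_\varepsilon\to u$ uniformly on $[\delta,T]\times\mathbb M$ for every $\delta>0$. It follows that $Y$ is continuous on $[0,T)$, and Dini's theorem gives the last assertion.\qed

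\medskip
We turn to the examples. Let $\T:=\R/L\mathbb Z$ and consider \eqref{simple} on $\T^3$ with $f=0$ and $h\ge0$. Then \eqref{PDE} becomes
\begin{equation}\label{PDE3}
\partial_tv^j=\tfrac12\Delta v^j+j(\nu\cdot Dv^j)^+.
\end{equation}
In particular $v\ge0$, and by It\^o's formula and monotone convergence, every stopping time $\theta$ satisfies
\begin{equation}\label{super}
v(t,x)\ge\E\big[v(t-\theta,x+W_\theta)1_{\{\theta<t\}}\big].
\end{equation}
The next lemma shows that one vector field can provide free transport inside all components of a given open set.

\begin{lemma}\label{lem:field}
For every open set $G\subsetneq\T^3$, there is a smooth vector field $\nu$ that vanishes with all its derivatives outside $G$ and has the following property. For every smooth $h\ge0$, every component $G'$ of $G$ and every $t>0$, the function $v(t,\cdot)$ is constant on $G'$, with a value of at least $\sup_{G'}h$.
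\end{lemma}

\begin{proof}
By \cite{An}, every closed connected manifold of dimension at least three carries a $C^\infty$ flow that preserves a given smooth positive volume and is ergodic. Almost all forward orbits of such a flow are dense. Take one on $S^3$, delete a point, which affects only one orbit, and map the rest diffeomorphically onto an open cube. Multiply the vector field by a positive smooth function that decays so fast at the boundary that the product extends smoothly by zero. This does not change the oriented orbits.

Write $G$ as a union of closed cubes $Q$ that have disjoint interiors and are locally finite in $G$. Put a rescaled copy of the field on each cube, with positive weights so small that the sum $\nu$ converges in every $C^m$-norm. Denote the flow of $\nu$ by $\Psi$.

Let $d\xi^j_s=j\nu(\xi^j_s)\,ds+dW_s$, $\xi^j_0=x$, and fix $t,\rho>0$. By Gronwall's lemma, $\xi^j_{\rho/j}\to\Psi_\rho(x)$ as $j\to\infty$. By \eqref{PDE3} and It\^o's formula,
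\[
v(t,x)\ge v^j(t,x)\ge\E\, v^i\big(t-\rho/j,\xi^j_{\rho/j}\big)\quad\text{for }j\ge\max(i,\rho/t).
\]
Letting $j\to\infty$ and then $i\to\infty$ gives $v(t,x)\ge v(t,\Psi_\rho(x))$. Since $v$ is lower semicontinuous and almost all forward orbits in $Q$ are dense, $v(t,\cdot)$ equals $m_Q(t):=\sup_Qv(t,\cdot)$ almost everywhere on $Q$. For $x\in G$, \eqref{super} now gives
\[
v(t,x)\ge\sum_{Q\ni x}\p[x+W_\varepsilon\in Q]\,m_Q(t-\varepsilon).
\]
As $\varepsilon\to0$, these finitely many probabilities tend to positive numbers $\omega_Q$ with sum one. The functions $m_Q$ are lower semicontinuous, and so $v(t,x)\ge\sum_{Q\ni x}\omega_Qm_Q(t)$. Since $v(t,x)\le m_Q(t)$ for every $Q\ni x$, equality holds for each of these cubes. Thus $v(t,\cdot)$ is constant on each closed cube, and therefore equal to a constant $U(t)$ on $G'$.

Finally, let $x\in G'$. By \eqref{super}, $U(t)\ge\p[x+W_\varepsilon\in G']\,U(t-\varepsilon)$, and the probability is $1-o(\varepsilon)$. Iteration shows that $U$ is nondecreasing. By lower semicontinuity, $U(0+)\ge v(0,x)=h(x)$.
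\end{proof}

\noindent
{\bf Proof of Theorem \ref{thm:main}.}
Let $d=3$ until the last paragraph. Multiplying $h$ by a positive constant, adding a constant to it and adding a constant running reward transform $I$ and $v$ in the same affine way. So it is enough to take $f=0$ and to realize the function
\[
\Phi(t)=\phi(t)+ct,\qquad c:=\frac1{2T},
\]
where $\phi\colon(0,T]\to[0,\frac12]$ is nondecreasing and left-continuous. We write $x=(y,x_3)$ with $y=(y_1,y_2)\in\T^2$, and $\HH:=\partial_t-\frac12\Delta$. Differential inequalities for nonsmooth functions are meant in the sense of distributions.

\medskip
\emph{Step 1: the data.}
Choose a smooth $1$-periodic function $\psi_0$ with values in $[0,1]$ that is $1$ on $[-\frac18,\frac18]$, is $0$ on $[\frac14,\frac34]$ and satisfies $\psi_0''\le0$ where $\psi_0>\frac12$. Set
\[
\psi(x_3):=\psi_0(x_3/L),\qquad h(x):=\sin^2(\pi y_1/L)\,\psi(x_3-L/2).
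\]
The functions $(\psi'')^+$ and $\Delta h$ are $O(L^{-2})$ and vanish where $\psi>\frac12$. So we can fix $L>8(R+1)$ such that
\begin{equation}\label{psi}
(\psi'')^++|\Delta h|\le c(1-\psi).
\end{equation}

For $b,\Lambda>0$, the function $\rho\mapsto b^2\log(b/\rho)-(b^2-\rho^2)/2$ decreases from $\infty$ to $0$ on $(0,b]$. Let $a=a(b,\Lambda)$ be the point where it equals $1/\Lambda$, and define
\[
\eta_{b,\Lambda}(y):=\begin{cases}1,&|y|<a,\\ \Lambda\big(b^2\log(b/|y|)-(b^2-|y|^2)/2\big),&a\le|y|\le b,\\0,&|y|>b.\end{cases}
\]
This function is $C^1$ across $|y|=b$, its radial derivative jumps downwards at $|y|=a$, and its Laplacian is $2\Lambda$ in between. Hence
\begin{equation}\label{eta}
\tfrac12\Delta\eta_{b,\Lambda}\le\Lambda\quad\text{on }\R^2.
\end{equation}

List all pairs of rationals $0<s<s'<T$ in a sequence in which every pair occurs infinitely often. To the $n$-th entry we attach a clock that will pay about $\Phi(s)$ after a delay of about $s'$. Its parameters, whose dependence on $n$ we mostly suppress, are chosen as follows.
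\begin{itemize}
\item $S$ is smooth and nondecreasing, with $S=0$ on $(-\infty,s]$ and $S=1$ on $[s',\infty)$.
\item The integer $N\ge n$ is so large that $\Lambda:=N/s'$ satisfies
\begin{equation}\label{N}
\|S''\|_\infty/\Lambda+cs/s'\le c.
\end{equation}
\item The center $y^n$ satisfies $y^n_2=L/2+2^{-n}$ and $\sin^2(\pi y^n_1/L)=(1-1/n)\Phi(s)$.
\item The radius $b_1\le2^{-n-3}$ is so small that $\sin^2(\pi y_1/L)\le\Phi(s)$ for $|y-y^n|\le b_1$.
\item For $1\le k\le N$, we set $a_k:=a(b_k,\Lambda)$, $b_{k+1}:=a_k/2$ and $\eta_k:=\eta_{b_k,\Lambda}(\cdot-y^n)$. Finally, $a_{N+1}:=a(b_{N+1},c/2)$ and $\kappa:=\eta_{b_{N+1},c/2}(\cdot-y^n)$.
\end{itemize}
The discs $B(y^n,2b_1)$ lie in disjoint horizontal strips. Let $F\subseteq\T^2$ be the closed set that consists of the line $\{y_2=L/2\}$ and all annuli $\{a_k\le|y-y^n|\le b_k\}$ with $n\ge1$ and $1\le k\le N$. Put
\[
G:=\{x:y\notin F,\ |x_3|<L/8\}\ \cup\ \bigcup_n\{x:|y-y^n|<a_{N+1}\},
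\]
and let $\nu$ be given by Lemma \ref{lem:field}.

One component $G_0$ of $G$ lies outside all clocks and contains $\{|x|\le R\}$. Clock $n$ contributes the cylindrical shells
\[
G_k:=\{b_{k+1}<|y-y^n|<a_k,\ |x_3|<L/8\},\qquad1\le k<N,
\]
and a last component $G_N$. The latter consists of the cylinder $\{|y-y^n|<a_N,\ |x_3|<L/8\}$ and a thin tube through the point $(y^n,L/2)$, at which $h=(1-1/n)\Phi(s)$.

\medskip
\emph{Step 2: a supersolution.}
We construct a measurable function $w\colon(0,T)\times\T^3\to[0,1]$ such that
\begin{equation}\label{w}
\HH w\ge-c,\qquad w\ge h,\qquad w(t,\cdot)\text{ is locally constant on }G,\qquad w(t,\cdot)=\phi(t)\text{ on }G_0.
\end{equation}
For clock $n$ and $0\le k\le N$, set $S_k(t):=S(t+k/\Lambda)$ and
\[
V_k(t):=\phi(t)+(\phi(s)-\phi(t))^+S_k(t)+csk/N.
\]
Then
\[
\phi=V_0\le V_1\le\dots\le V_N=\max(\phi,\phi(s))+cs,\qquad\Phi(s)\le V_N\le1.
\]
Up to a constant, $V_k$ equals $(1-S_k)\phi+S_k\max(\phi,\phi(s))$, and both $\phi$ and $\max(\phi,\phi(s))$ are nondecreasing. Therefore $V_k'\ge(\phi(s)-\phi)^+S_k'$. For $i\in\{k-1,k\}$ we have $\Lambda(S_k-S_{k-1})\le S_i'+\|S''\|_\infty/\Lambda$. So \eqref{N} gives
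\begin{equation}\label{chain}
\Lambda(V_k-V_{k-1})\le V_i'+c\quad\text{for }i\in\{k-1,k\}.
\end{equation}
Define
\[
\Pi(t,y):=\phi(t)+\sum_n\sum_{k=1}^N\big(V_k(t)-V_{k-1}(t)\big)\eta_k(y)\in[0,1].
\]
If only finitely many clocks are included in the sum, then locally in $y$, it equals either $\phi$ or one of the functions $(1-\eta_k)V_{k-1}+\eta_kV_k$. By \eqref{eta} and \eqref{chain},
\[
\HH\big((1-\eta_k)V_{k-1}+\eta_kV_k\big)\ge(1-\eta_k)V_{k-1}'+\eta_kV_k'-\Lambda(V_k-V_{k-1})\ge-c.
\]
Bounded convergence gives $\HH\Pi\ge-c$. By \eqref{psi}, the function $w_0:=\psi\Pi+h$ satisfies
\begin{equation}\label{w0}
\HH w_0\ge\psi\,\HH\Pi-\tfrac c2(1-\psi)\ge-c.
\end{equation}

It remains to make this function constant on the tubes. On the set $\mathcal C_n:=\{x:|y-y^n|<a_N\}$ we have $\Pi=V_N$, which is nondecreasing in $t$. So there, \eqref{w0} improves to $\HH w_0\ge-c/2$, and \eqref{eta} gives $\HH(w_0+\kappa)\ge-c$. Set
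\[
w:=\min(V_N,\,w_0+\kappa)\ \text{ on }\mathcal C_n,\qquad w:=w_0\ \text{ outside }\textstyle\bigcup_n\mathcal C_n.
\]
The minimum of two supersolutions is a supersolution, so $\HH w\ge-c$ on $\mathcal C_n$. On $\mathcal C_n$ we also have $h\le(1-\psi)\Phi(s)$, and hence $w_0\le V_N$. Thus $w=w_0$ for $b_{N+1}\le|y-y^n|<a_N$, where $\kappa=0$. It follows that modifying $w_0$ in finitely many sets $\mathcal C_n$ preserves the inequality on the whole torus. By bounded convergence, $\HH w\ge-c$.

We have $w\ge w_0\ge h$. For $|x_3|<L/8$, $w$ equals $\Pi$, which is locally constant in $y\notin F$ and equal to $\phi$ outside the clocks. On the $n$-th tube, $\kappa=1$ and so $w=V_N$. This proves \eqref{w}.

\medskip
\emph{Step 3: $v\le I\le\Phi$ on $G_0$.}
For a horizon $t$ and $\delta>0$, the feedback
\[
d\beta_r=j\min\big\{1,(\nu\cdot Dv^j)^+(t-r,X^\beta_r)/\delta\big\}\,dr
\]
is bounded and Lipschitz in the state, and hence defines a control. By \eqref{PDE3} and It\^o's formula, it earns at least $v^j(t,x)-j\delta t$. So $v\le I$.

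Let $w^\varepsilon(t,x)$ be the average of $w$ against a standard mollifier supported in $(t,t+\varepsilon)\times B(x,\varepsilon)$. By \eqref{w}, $\HH w^\varepsilon\ge-c$ and $w^\varepsilon(0,\cdot)\ge h-C\varepsilon$. If $B(x,\varepsilon)\subseteq G$, then $Dw^\varepsilon(t,x)=0$. Otherwise $|\nu(x)|\le C\varepsilon^2$, because $\nu$ and $D\nu$ vanish outside $G$. Since $|Dw^\varepsilon|\le C/\varepsilon$, we have $|\nu\cdot Dw^\varepsilon|\le C\varepsilon$ everywhere.

Let $x\in G_0$ and $t'<t\le T$. For every control $\beta$ and all small $\varepsilon$, It\^o's formula for $w^\varepsilon(t'-r,X^\beta_r)$ yields
\[
\E\,h(X^\beta_{t'})\le w^\varepsilon(t',x)+ct'+C\varepsilon(1+\E\beta_t)\le\Phi(t)+C\varepsilon(1+\E\beta_t).
\]
Letting $\varepsilon\to0$ and then $t'\uparrow t$, we obtain $I(t,x)\le\Phi(t)$.

\medskip
\emph{Step 4: $v\ge\Phi$ on $G_0$.}
Fix a clock $n$. For $0\le k\le N$, let $U_k(t)$ be the value of $v(t,\cdot)$ on $G_k$ if $t>0$, and let $U_k(t):=0$ if $t\le0$. By Lemma \ref{lem:field}, this is well defined, and $U_N(t)\ge(1-1/n)\Phi(s)$ for $t>0$.

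Fix $\delta>0$ with $e^{2\delta}<2$. For $1\le k\le N$, a $k$-\emph{trial} is a Brownian motion started at a point of $G_{k-1}$ with $|y-y^n|=b_ke^\delta$ and $x_3=0$. It is stopped at the first time $\theta$ at which $|y-y^n|$ equals $a_ke^{-\delta}$ (a success) or $b_ke^{2\delta}$ (a failure). Call the trial \emph{lost} if $|W^3_\theta|\ge1$. A trial that is not lost ends in $G_k$ if it is a success, and in $G_{k-1}$ if it is a failure. So \eqref{super} gives
\begin{equation}\label{renewal}
U_{k-1}(t)\ge\E\big[1_{\rm not\ lost}\big(U_k(t-\theta)1_{\rm success}+U_{k-1}(t-\theta)1_{\rm failure}\big)\big].
\end{equation}
Perform independent $1$-trials until the first success, then $2$-trials until the first success, and so on. Let $\tau_k$ be the total duration of the $k$-trials. Iterating \eqref{renewal} and dropping the nonnegative remainders, we get
\begin{equation}\label{low}
U_0(t)\ge(1-1/n)\,\Phi(s)\ \p[\tau_1+\dots+\tau_N<t\text{ and no trial is lost}].
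\end{equation}

Let $\gamma$ be the success probability of a $k$-trial. Optional stopping for $\log|y-y^n|$ and $|y-y^n|^2$ gives
\[
\gamma=\frac{\delta}{\log(b_k/a_k)+3\delta},\qquad2\,\E\theta=(1-\gamma)b_k^2e^{4\delta}+\gamma a_k^2e^{-2\delta}-b_k^2e^{2\delta}.
\]
By Wald's identity and the definition of $a_k$,
\[
\E\tau_k=\frac{\E\theta}{\gamma}\ \longrightarrow\ b_k^2\log\frac{b_k}{a_k}-\frac{b_k^2-a_k^2}2=\frac{s'}N\qquad\text{as }\delta\to0.
\]
From any starting point, the mean exit time from a disc of radius $2b_1$ is at most $2b_1^2$. So the Markov property gives $\E\theta^2=2\,\E\int_0^\theta(\theta-r)\,dr\le4b_1^2\,\E\theta$. Conditioning on the first trial gives $\gamma\,\E\tau_k^2\le\E\theta^2+2\,\E\theta\,\E\tau_k$, and hence
\[
\operatorname{Var}\tau_k\le4b_1^2\,\E\tau_k+(\E\tau_k)^2.
\]
Since $W^3$ is independent of $\theta$, a trial is lost with probability at most $\E|W^3_\theta|^4=3\,\E\theta^2\le12b_1^2\,\E\theta$. The expected number of $k$-trials is $1/\gamma$. So the probability that one of them is lost is at most $12b_1^2\,\E\tau_k$.

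The times $\tau_k$ are independent. For $t>s'$, we apply Chebyshev's inequality in \eqref{low} and let $\delta\to0$ to obtain
\[
U_0(t)\ge\Big(1-\frac1n\Big)\Phi(s)\Big(1-12b_1^2s'-\frac{4b_1^2s'+(s')^2/N}{(t-s')^2}\Big).
\]
Now let $n\to\infty$ along the clocks that belong to the pair $(s,s')$. Then $b_1\to0$ and $N\to\infty$, and so $U_0(t)\ge\Phi(s)$. This holds for all rationals $0<s<s'<t$. Since $\Phi$ is left-continuous, $U_0(t)\ge\Phi(t)$. Together with Step 3, this settles the case $d=3$.

\medskip
For $d\ge4$, regard $h$ and $\nu$ as functions of the first three coordinates and use the field $e_d+\epsilon(\nu,0)$ with any $\epsilon>0$. The solution of \eqref{PDE} does not depend on the additional coordinates, and it solves \eqref{PDE3} with $\epsilon j$ in place of $j$. So $v$ is unchanged, and Step 3 applies as before.\qed

\end{document}
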